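# On the Survival Threshold of Masked Updates under One-Sided Block Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

SkipUpdate and Magma (Joo et al., 2026) keep the update of each of $B$ parameter blocks with probability $p$. The only curvature condition in their convergence analysis is an upper bound within each block. We determine, up to a factor $1+o(1)$ as $B\to\infty$, the largest $p$ for which this condition gives SkipUpdate a dimension-free $O(1/T)$ rate, when it wraps constant-step gradient descent with exact gradients. The threshold is $Bp=c_*\approx1.503$. Below it, a suitable step size makes the expected average squared gradient norm $O(1/T)$. Above it, every step size and horizon admit a loss on which the squared gradient norm stays $\Omega(1/\log^3T)$ with probability at least $1/2$. Without masking, gradient descent, RMSProp, Adam and Muon have no dimension-free rate on this class under any learning-rate schedule. The lower bounds use losses whose dimension grows with $T$ and whose negative curvature is not uniformly bounded.

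## 1 Introduction

Backpropagation returns the gradient of every layer at once, so discarding part of an update looks wasteful. Joo et al. (2026) nevertheless improve language-model training by keeping each block's update with probability $p=1/2$. Their convergence analysis starts from a weak assumption: the loss obeys a descent inequality when *one* block moves. They observe that classical theory regards masking as extra noise, which worsens the worst-case guarantee.

Under that assumption, we find that *masking can turn a method with no convergence rate into one with rate $1/T$*. With two blocks and exact gradients, dense gradient descent can be held at its initial loss, with a large gradient, for any prescribed number of steps. Discarding half of its updates restores the classical rate.

With more blocks, more must be discarded. The deciding quantity is the expected number of surviving blocks, and its critical value tends to $1.503\ldots$ as $B$ grows. Beyond it, no constant step size gives a polynomial rate. We also show that the convergence theorem of Joo et al. fails as stated at $p=1/2$ with many blocks.

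| Regime | Method | Worst case |
|---|---|---|
| $p<p_-$ | SkipUpdate on gradient descent, suitable constant step | $O(L\Delta/T)$ |
| $p>p_+$ | SkipUpdate on gradient descent, any constant step | $\Omega(L\Delta/\log^3T)$ |
| $p=\frac12$, $T\le\frac{2^{B-1}}{B+1}$ | SkipUpdate or Magma on gradient descent, RMSProp, Adam or Muon, any schedule | $\Omega(BL\Delta)$ |
| $p=1$, any $T$ | The same four optimizers, any schedule | $\Omega(BL\Delta)$ |

*Table 1. Expected average squared gradient norm under Assumption 1, with exact gradients, no weight decay and unrestricted dimension. Both $Bp_-$ and $Bp_+$ tend to $c_*$. Constants depend on $(B,p)$ in the first two rows and on Magma's temperature in the third.*

Our contributions are: ***(i) Upper bound:*** a convergence theorem for sufficiently sparse SkipUpdate and Magma on SGD, with no assumption on curvature across blocks; ***(ii) Lower bounds:*** losses that stall dense optimizers, and losses that stall SkipUpdate even though a constant fraction of its steps move a single block; ***(iii) Threshold:*** an explicit functional of the mask distribution at which the two bounds for SkipUpdate meet as $B\to\infty$.

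## 2 Update Masking as a Condition for Convergence

**Notation.** The parameters $\theta=(\theta^{(1)},\dots,\theta^{(B)})$ form $B\ge2$ blocks in $\mathbb R^{d'}$. We write $\nabla_bl$ for the gradient of the loss in block $b$, and $U_bv$ for the vector that equals $v$ in block $b$ and zero elsewhere.

**Assumption 1.** The loss $l$ is continuously differentiable, $l(\theta_0)-l_*\le\Delta$ for $l_*=\inf l$, and for all $\theta,b,v$,
$$l(\theta+U_bv)\le l(\theta)+v^\top\nabla_bl(\theta)+\tfrac L2\|v\|^2 .$$

The inequality is Assumption 2 of Joo et al., with $L$ the largest block constant. Let $\mathcal C(L,\Delta)$ be the class of these losses, over all $d'$. Taking $v=-\nabla_bl(\theta)/L$ in each block gives
$$\|\nabla l(\theta)\|^2\le 2BL\,(l(\theta)-l_*).\tag{1}$$

**Assumption 2.** Given the past, the stochastic gradient satisfies $\mathbb E_t g_t=\nabla l(\theta_t)$ and $\mathbb E_t\|g_t\|^2\le\|\nabla l(\theta_t)\|^2+\sigma^2$.

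**Background: masked updates.** At step $t$, a set $S_t\subseteq[B]$ of blocks survives, and
$$\theta_{t+1}^{(b)}=\theta_t^{(b)}-h\,\mathbf 1[b\in S_t]\,s_t^{(b)}g_t^{(b)}.\tag{2}$$
The sets are i.i.d., and $S_t$ is independent of the past, of $g_t$ and of the scores $s_t^{(b)}\in[1-\delta,1+\delta]$.

SkipUpdate has $\delta=0$ and $h=\eta/p$, where $\eta$ is the learning rate. Magma's score is a moving average of $\operatorname{sigmoid}(\cos/\tau)$, where $\cos$ is the momentum–gradient cosine. We initialize the average within the range of this expression. Doubling the score and halving $h$ then gives (2) with $\delta=\tanh(1/(2\tau))$.

A mask is *exchangeable* if $S_t$ is uniform given its size $N$. We put $p=\mathbb EN/B>0$. The *Bernoulli* mask of Joo et al. keeps blocks independently and is exchangeable. Define
$$\pi_k=\mathbb P(N=k\mid N\ge1),\qquad\bar\pi_k=\mathbb P(N>k\mid N\ge1),\qquad\nu=\mathbb E[N\mid N\ge1]=1+\sum_{k\ge1}\bar\pi_k,$$
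$$\Gamma=\sum_{k=1}^{B-1}\frac{\bar\pi_k^2}{\pi_k},\qquad\Gamma^+=\sum_{k=1}^{B-1}\frac B{B-k}\cdot\frac{\bar\pi_k^2}{\pi_k},$$
with $0/0=0$ and $x/0=\infty$ for $x>0$.

**Main result.** For Bernoulli masks, let $p_-$ solve $\Gamma^+=1$ and let $p_+$ solve $\Gamma=1$. All proofs are in Appendix A.

**Theorem 3.** *Consider (2) with $\delta=0$, exact gradients and Bernoulli masks.*

*(a) If $p<p_-$, there are $h=h(B,p,L)$ and $C=C(B,p)$ such that, for all $l\in\mathcal C(L,\Delta)$ and $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla l(\theta_t)\|^2\le\frac{CL\Delta}T .$$
*For $p\le1/B$, one can take $h=1/(20L)$ and $C=500/p$.*

*(b) If $p>p_+$, there is $c=c(B,p)>0$ with the following property. For every $h>0$ and $T\ge2$, some $C^\infty$ loss in $\mathcal C(L,\Delta)$ satisfies*
$$\mathbb P\Big(\min_{t\le T}\|\nabla l(\theta_t)\|^2\ge\frac{cL\Delta}{\log^3T}\Big)\ge\frac12 .\tag{3}$$

*(c) The numbers $p_\pm$ are unique and satisfy $1/B<p_-<p_+<2/B$. As $B\to\infty$, both $Bp_\pm$ converge to the unique $c_*>0$ for which $Z\sim\mathrm{Poisson}(c_*)$ satisfies*
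$$\sum_{k\ge1}\frac{\mathbb P(Z>k)^2}{\mathbb P(Z=k)}=\mathbb P(Z\ge1).$$

Numerically, $c_*\approx1.503$. For two blocks, $p_-=2/3$ and $p_+=3-\sqrt5\approx0.764$.

**Why $\Gamma$ appears.** Informally, suppose every block gradient has norm $r$, and move the surviving blocks one at a time. The first move lowers the loss by about $hr^2$. Move $k+1$ can raise it by $hu_kr^2$ if the first $k$ moves have reversed the remaining gradients and multiplied them by $u_k$. But with probability $\pi_k$ the mask stops after $k$ moves, and these gradients become those of the next iterate.

Cancelling the descent requires $\sum_k\bar\pi_ku_k\ge1$. Keeping the gradients bounded in mean square, as (1) demands, requires $\sum_k\pi_ku_k^2\le1$. By Cauchy–Schwarz, the two are compatible exactly when $\Gamma\ge1$.

## 3 Descent with Few Survivors

Under Assumption 1, a masked step need not lower the expected loss. We therefore use a potential that counts an increase of the gradient norm as progress. Let
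$$V(\theta)=l(\theta)-l_*-\frac{(1-\delta)h}{2B}\|\nabla l(\theta)\|^2,\qquad\rho=\delta+(1+\delta)^2\Big(\frac{\Gamma^+}{1-\delta}+\nu hL\Big).$$

**Lemma 4.** *Let Assumptions 1 and 2 hold, let the mask be exchangeable, and suppose $0\le\delta<1$ and $\rho<1$. Then $V\ge0$, and (2) satisfies*
$$\mathbb E_tV(\theta_{t+1})\le V(\theta_t)-\frac{hp}{2\nu}\Big((1-\rho)\|\nabla l(\theta_t)\|^2-\rho\sigma^2\Big).$$

**Theorem 5.** *Under the conditions of Lemma 4,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla l(\theta_t)\|^2\le\frac{2\nu\Delta}{(1-\rho)hpT}+\frac{\rho\,\sigma^2}{1-\rho}.$$
*If $\delta=0$ and the noise is independent across blocks given the past, the numerator $\rho\sigma^2$ can be replaced by $\nu hL\sigma^2$.*

For Magma, a step size with $\rho<1$ exists exactly when $\Gamma^+<e^{-2/\tau}$. With two blocks and the default values $p=1/2$ and $\tau=2$, this reads $1/3<1/e$, so the theorem applies.

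## 4 Stalling with Many Survivors

**Steps that move at least two blocks.** Call a base optimizer *sign-preserving* if it applies one deterministic rule to the gradient history of each block and has the following property. For each $T$, in some block dimension, there are orthonormal $e_0,\dots,e_T$ such that every history $-\gamma e_0,\dots,-\gamma e_t$ with $\gamma>0$ produces a displacement
$$\sum_{j\le t}a_{tj}e_j,\qquad a_{tj}\ge0,\quad a_{tt}>0 .$$
Gradient descent, heavy ball, RMSProp and Adam qualify with the standard basis. Muon qualifies with the diagonal matrix units. Any positive learning-rate schedule is allowed, and weight decay is excluded.

We let a wrapper multiply each surviving displacement by a positive score. The scores may be any deterministic functions of the gradients and masks seen so far, provided that scores at the same step are within a factor $\kappa\ge1$ of each other. SkipUpdate has $\kappa=1$ and Magma has $\kappa=e^{1/\tau}$.

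**Proposition 6.** *Fix a sign-preserving optimizer, such a wrapper and a horizon $T$, and use exact gradients. There is a $C^\infty$ loss in $\mathcal C(L,\Delta)$ such that, whenever $|S_t|\ge2$ for all $t<T$,*
$$l(\theta_t)=l(\theta_0)\quad\text{and}\quad\|\nabla l(\theta_t)\|^2=\frac{BL\Delta}{32(2\kappa+1)^2}\qquad\text{for all }t\le T .$$

For dense updates the condition always holds. For Bernoulli masks with $p=1/2$, it holds with probability at least $1-T(B+1)2^{-B}$. For fixed $\kappa$, the gradient is within a constant factor of the largest that (1) allows.

**Recovering from single-block steps.** Proposition 6 stops applying once fewer than two blocks survive. Near the threshold this happens on a constant fraction of the steps. When $h<2/L$, each single-block step must lower the loss, so a hard loss has to win that descent back.

**Theorem 7.** *Suppose the mask is Bernoulli with $p<1$ and $\Gamma>1$, or exchangeable with $\nu>2$. Consider (2) with $\delta=0$ and exact gradients. For every $h>0$ and $T\ge2$, some $C^\infty$ loss in $\mathcal C(L,\Delta)$ satisfies (3), with $c>0$ depending only on $B$ and the mask distribution.*

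The loss is fixed before the masks are drawn. We prescribe values and gradients on the tree of mask histories, and make each block record when it last moved. These records reduce the interpolation problem to pairs of histories that differ in one block.

## 5 Discussion

**On the guarantee of Joo et al.** Their Theorem 6 involves a descent factor that is at least $\operatorname{sigmoid}(-1/\tau)^2$ and an effective smoothness that is at most $L/p$. With exact gradients, it would therefore give the bound $C(p,\tau)L\Delta/T$ for a suitable constant step. Proposition 6 contradicts this for $p=1/2$, large $B$ and $T=\lfloor2^{B-1}/(B+1)\rfloor$.

The proof of their descent lemma applies the one-block inequality repeatedly while keeping the gradient at the starting point. For convex losses, a smaller step would compensate for this. Our lower bounds show that no step size does so in general. Theorem 5 recovers a guarantee by lowering $p$.

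**On the best mask.** Correlating the blocks raises the limit on survivors, but only to two.

**Corollary 8.** *Consider (2) with $\delta=0$ and exact gradients. No exchangeable mask with $\nu>2$ has a polynomial rate on $\mathcal C(L,\Delta)$. For each $\nu_0<2$ and all large $B$, some exchangeable mask with $\nu>\nu_0$ has rate $O(1/T)$.*

**Limitations.** The lower bounds rely on Assumption 1 being one-sided and on the dimension growing with $T$. They do not apply if one assumes a two-sided curvature bound or a joint descent inequality. They also do not explain the empirical gains at $p=1/2$.

Theorem 7 covers only constant-step SkipUpdate on gradient descent, so Magma's exact threshold remains open. We do not settle the window $[p_-,p_+]$ for fixed $B$, and we do not claim that the logarithmic exponent or the noise term is optimal.

## 6 Literature Review

**Parallel coordinate descent.** Updating one random block per step (Nesterov, 2012) has rate $O(BL\Delta/T)$ directly from Assumption 1. Analyses of simultaneous updates control the interaction between blocks, through a spectral radius (Bradley et al., 2011) or an expected separable overapproximation (Richtárik and Takáč, 2016). Our exchangeable masks are the doubly uniform samplings of the latter paper. Cheung et al. (2018) give tight limits on asynchronous parallelism for convex problems in terms of Lipschitz parameters. Our threshold involves no interaction constant and holds for every step size.

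**Masked and layer-wise training.** The closest result in spirit is that of Gruntkowska et al. (2025), who show that full-network updates can be suboptimal in a compute-cost model. They assume a joint descent inequality for every sampled set of layers, so their dense baseline also has rate $1/T$. Yang et al. (2026) compare mask traversal with i.i.d. masks under global smoothness. Zhu et al. (2026) compare simultaneous and sequential updates when the Hessian is bounded. Our separation concerns the existence of a rate, and it holds when every step is charged a full gradient.

**Hard instances.** Revealing one fresh direction per step is standard (Carmon et al., 2020). Prescribing gradients along a trajectory and then interpolating follows Taylor et al. (2017) and Drori and Shamir (2020). It is classical that separately convex functions can be far from convex in diagonal directions (Tartar, 1993; Kirchheim and Kristensen, 2016). To our knowledge, the potential $V$, the criterion $\Gamma$ and the interpolation over mask histories are new.

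## 7 Conclusion

Under one-sided block smoothness alone, standard dense optimizers have no dimension-free rate, while sufficiently sparse masking restores the rate $1/T$ for gradient descent with exact gradients. For constant steps and many blocks, the limit is about $1.503$ expected survivors with independent masks. With exchangeable masks it is two survivors per nonempty step. A polynomial guarantee for this method at $p=1/2$ with many blocks therefore needs a further assumption on the loss.

## A Proofs of Claims

### A.1 Proofs of Lemma 4 and Theorem 5

Since $\rho<1$ and $\nu\ge1$, we have $hL<1$. By (1), $V\ge(1-hL)(l-l_*)\ge0$.

Put $\lambda=1-\delta$, $\theta=\theta_t$, $\nabla=\nabla l(\theta)$ and $\tilde g^{(b)}=s_t^{(b)}g_t^{(b)}$. Generate $S_t$ as the first $N$ entries of a uniformly random ordering $b_1,\dots,b_B$, independent of $N$. Let $\theta_{[k]}$ be the point obtained by updating $b_1,\dots,b_k$, so that $\theta_{t+1}=\theta_{[N]}$.

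Write $\mathbb E'$ for expectation given $\theta$, $\tilde g$ and $N\ge1$. Move $k+1$ occurs with probability $\bar\pi_k$, where $\bar\pi_0=1$. Applying Assumption 1 to each move gives
$$\mathbb E'l(\theta_{t+1})-l(\theta)\le-\frac hB\tilde g^\top\nabla+\frac{\nu Lh^2}{2B}\|\tilde g\|^2-h\sum_{k=1}^{B-1}\bar\pi_k\,\mathbb E'\big\langle\tilde g^{(b_{k+1})},\nabla_{b_{k+1}}l(\theta_{[k]})\big\rangle.\tag{4}$$

Let $G_k=\mathbb E'\|\nabla l(\theta_{[k]})\|^2$. The block $b_{k+1}$ is uniform on $[B]$. Given $b_1,\dots,b_k$, it is uniform on the other $B-k$ blocks. Hence
$$\mathbb E'\|\tilde g^{(b_{k+1})}\|^2=\frac{\|\tilde g\|^2}B,\qquad\mathbb E'\|\nabla_{b_{k+1}}l(\theta_{[k]})\|^2\le\frac{G_k}{B-k}.$$
If $\bar\pi_k>0$ then $\pi_k>0$, because $\Gamma^+<\infty$. For these $k$, use Young's inequality in the form
$$\bar\pi_k\,xy\le\frac{B\bar\pi_k^2}{2\lambda(B-k)\pi_k}x^2+\frac{\lambda(B-k)\pi_k}{2B}y^2 .$$
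Since $\sum_{k=1}^B\pi_kG_k=\mathbb E'\|\nabla l(\theta_{t+1})\|^2$, the last term of (4), with its sign, is at most
$$\frac h{2B}\Big(\frac{\Gamma^+}\lambda\|\tilde g\|^2+\lambda\,\mathbb E'\|\nabla l(\theta_{t+1})\|^2\Big).$$
The second summand cancels against the gradient term of $V(\theta_{t+1})$. This leaves
$$\mathbb E'V(\theta_{t+1})-V(\theta)\le-\frac h{2B}\Big[2\tilde g^\top\nabla-\lambda\|\nabla\|^2-\Big(\frac{\Gamma^+}\lambda+\nu hL\Big)\|\tilde g\|^2\Big].$$

The bounds on the scores give
$$2\tilde g^\top\nabla\ge2g_t^\top\nabla-\delta(\|g_t\|^2+\|\nabla\|^2),\qquad\|\tilde g\|\le(1+\delta)\|g_t\|.$$
By Assumption 2, the square bracket therefore has expectation at least $(1-\rho)\|\nabla\|^2-\rho\sigma^2$. An empty mask leaves $V$ unchanged, and $\mathbb P(N\ge1)=Bp/\nu$. This proves Lemma 4.

By induction, $\mathbb EV(\theta_t)$ is finite, and by (1) so is $\mathbb E\|\nabla l(\theta_t)\|^2$. Summing the lemma, with $V(\theta_0)\le\Delta$ and $V\ge0$, proves the first claim of Theorem 5.

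Under the conditions of the second claim, $\tilde g^{(b_{k+1})}$ is independent of $\theta_{[k]}$ given the past and the ordering. After averaging (4) over the noise, we may replace it by $\nabla_{b_{k+1}}l(\theta)$ before using Young's inequality. Then $\Gamma^+$ multiplies only $\|\nabla\|^2$, and the noise term is $\nu hL\sigma^2$. ∎

### A.2 Two Auxiliary Lemmas

All methods considered commute with translations, so we may choose $\theta_0$ freely.

**Lemma 9.** *Let $X$ be a finite set containing $\theta_0$. For each $x\in X$, let $\phi_x$ be concave and $K$-Lipschitz in each block, and let it agree near $x$ with a polynomial that is affine in each block. Suppose that $K^2\le L\Delta/32$, that $\phi_{\theta_0}(\theta_0)=0$, and that*
$$\phi_{x'}(x)\ge\phi_x(x)\ge-\Delta/2\qquad\text{for all }x,x'\in X .$$
*Then some $C^\infty$ loss in $\mathcal C(L,\Delta)$ has $l(x)=\phi_x(x)$ and $\nabla l(x)=\nabla\phi_x(x)$ for all $x\in X$.*

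*Proof.* Take a $C^\infty$ function $\zeta$ that vanishes near $0$ and equals $1$ outside a ball so small that $\zeta(x-x')=1$ for distinct $x,x'\in X$. Choose $\epsilon>0$ with $\epsilon\|\nabla\zeta\|\le K$ and $\epsilon\|\nabla^2\zeta\|\le L/2$ everywhere. Set
$$\Phi(\theta)=\min_{x\in X}\big[\phi_x(\theta)+\epsilon\zeta(\theta-x)\big].$$
In each block, $\Phi$ is $2K$-Lipschitz and $\Phi-\frac L4\|\theta\|^2$ is concave. Also, $\Phi=\phi_x$ near each $x\in X$.

Replace $\Phi$ by its convolution with a smooth radial probability kernel of small support. The two blockwise properties persist. So does the identity near each $x$, because a polynomial that is affine in each block is harmonic.

Let $\psi$ be $C^\infty$ and convex, constant on $(-\infty,-\Delta]$ and equal to the identity on $[-\Delta/2,\infty)$, with $\psi''\le4/\Delta$. Then $0\le\psi'\le1$ and $\psi\ge-\Delta$. The loss $l=\psi\circ\Phi$ has the prescribed values and gradients, and
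$$\nabla^2_{bb}l=\psi'\,\nabla_{bb}^2\Phi+\psi''\,\nabla_b\Phi\,\nabla_b\Phi^\top\preceq\Big(\frac L2+\frac{16K^2}\Delta\Big)I\preceq LI .$$
Hence $l\in\mathcal C(L,\Delta)$. ∎

In both applications the prescribed gradients are nonzero. Then $\Phi$ is unbounded below by concavity of the pieces, so $l$ attains its minimum.

**Lemma 10.** *For $\omega>1$ there is $W:\mathbb R^B\to\mathbb R$ such that:*

1. *in each coordinate, $W$ is convex with slopes in $[0,\omega]$;*
2. *near $0$, $W(z)=1-\prod_b(1-z_b)$, so $W(0)=0$ and $\nabla W(0)=(1,\dots,1)$;*
3. *if $\max_bz_b\ge1$, then $W(z)=1+\omega(\max_bz_b-1)\le\omega\max_bz_b$.*

*Proof.* Let $\bar z_b$ be the projection of $z_b$ onto $[1-\omega^{1/B},1]$, and set
$$W(z)=1-\prod_b(1-\bar z_b)+\omega\big(\max_bz_b-1\big)_+ .$$
Properties 2 and 3 are immediate. For property 1, vary $z_b$. If another coordinate is at least $1$, the product vanishes and the claim is clear. Otherwise the successive slopes are $0$, $P$ and $\omega$, where $P=\prod_{b'\ne b}(1-\bar z_{b'})\in[0,\omega]$. ∎

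### A.3 Proof of Proposition 6

Set $\theta_0=0$ and $\gamma^2=L\Delta/(32(2\kappa+1)^2)$. Feed the method the gradient $-\gamma e_t$ in every block at time $t$. Let $X$ be the finite set of iterates $\theta_0,\dots,\theta_T$ produced by all mask sequences with $|S_t|\ge2$.

Let $r$ be the smallest positive value of $\langle e_j,\theta^{(b)}\rangle$ over $j$, $b$ and $\theta\in X$. Define $z^j(\theta)\in\mathbb R^B$ by $z_b^j=\langle e_j,\theta^{(b)}\rangle/r$.

At an iterate $\theta_t$, we have $z^j=0$ for $j\ge t$ and $\max_bz_b^j\ge1$ for $j<t$. In particular, the point determines $t$. Each step adds to $z^j$ either zero, or a nonnegative vector with at least two positive entries, all within a factor $\kappa$. Therefore, on $X$,
$$\max_bz_b^j\le\frac\kappa{\kappa+1}\sum_bz_b^j .\tag{5}$$

Take $W$ from Lemma 10 with $\omega=1+1/(2\kappa)$, and define
$$\phi_j(\theta)=\gamma r\Big[(2\kappa+1)\sum_bz_b^j-(2\kappa+2)W(z^j)\Big].$$
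The bracket is concave in each $z_b^j$, with slopes in $[-3,2\kappa+1]$. Thus $\phi_j$ is concave and $(2\kappa+1)\gamma$-Lipschitz in each block.

For $j\ge t$ we have $\phi_j(\theta_t)=0$, and $\nabla_b\phi_t(\theta_t)=-\gamma e_t$. For $j<t$, property 3 and (5) give
$$(2\kappa+2)W(z^j)\le2\kappa\omega\sum_bz_b^j=(2\kappa+1)\sum_bz_b^j,$$
so $\phi_j(\theta_t)\ge0$.

Apply Lemma 9, assigning $\phi_t$ to each point $\theta_t$. The resulting loss vanishes on $X$ and has exactly the gradients that were fed to the method. By induction on $t$, the true run coincides with the constructed one. ∎

### A.4 Proof of Theorem 7

If $hL\ge2$, take $l=\frac L2\|\theta\|^2$ with $l(\theta_0)=\Delta$. No block norm ever decreases, so $\|\nabla l(\theta_t)\|^2\ge2L\Delta$. Assume from now on that $hL<2$. Constants $C,c>0$ depend only on $B$ and the mask distribution, and may change between lines.

**Step 1: Multipliers.** We choose $u_1>1$, $u_2,\dots,u_{B-1}>0$ and $u_B\ge0$ with
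$$\sum_k\pi_ku_k^2<1,\qquad\chi:=\sum_{k\ge1}\bar\pi_ku_k-1>0.\tag{6}$$

If $\nu>2$, give $u_2,\dots,u_B$ a common value in $(1/(\nu-1),1)$, and take $u_1>1$ close to $1$. This works because $\pi_1<1$.

Otherwise the mask is Bernoulli and $\nu\le2$. Take $u_k=\lambda\bar\pi_k/\pi_k$ with $1/\Gamma<\lambda<1/\sqrt\Gamma$, which gives (6). The ratios $\pi_{k+1}/\pi_k$ decrease in $k$, so $u_k$ is nonincreasing. Hence $u_1\ge u_1(\nu-1)\ge\sum_k\bar\pi_ku_k>1$.

By continuity, fix $q>2$ and $\beta$ with $\sum_k\pi_ku_k^q<\beta<1$. Note that $\beta>\pi_1$. Put $\mu=\chi/4$ and choose $R\ge1$ with $\mu(1-\beta)R^{q-2}\ge1+\chi$.

Let $n=\lceil C_0\log T\rceil$ and $\varepsilon=1/(2n)$. The constant $C_0$ is large enough for Step 3 and for
$$u_1\ge1+\tfrac1n,\qquad\min_{k<B}u_k\ge2\varepsilon,\qquad B\varepsilon\le\min(1,\chi/4),\qquad\pi_1(1+\tfrac1n)^q\le\beta .$$

**Step 2: Speeds and levels.** Empty masks do not move the iterate, so we ignore them. A *word* is a finite sequence of nonempty subsets of $[B]$, and $wS$ denotes $w$ followed by $S$.

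Each word has a *speed* $r_w\ge1$ and a *level* $y_w$. The empty word $\varnothing$ has $r_\varnothing=1$ and $y_\varnothing=0$. Call $w$ *climbing* if $r_w\le R$ and $y_w\le0$, and *braking* otherwise.

Let $|S|=k$. At a climbing word, set
$$r_{wS}=\max(1,u_kr_w),\qquad y_{wS}=y_w-r_w^2-\varepsilon+\sum_{j=1}^{k-1}(u_jr_w^2-\varepsilon).$$
At a braking word, set
$$r_{wS}=\begin{cases}(1+1/n)\,r_w,&k=1,\\1,&k\ge2,\end{cases}\qquad y_{wS}=y_w-r_w^2-\varepsilon+(k-1)\varepsilon .$$
In both cases,
$$r_{w\{b\}}\ge r_w+2\varepsilon,\qquad y_{w\{b\}}=y_w-r_w^2-\varepsilon,\tag{7}$$
and, for nonempty $S$ with $b\notin S$,
$$\varepsilon\le y_{w(S\cup\{b\})}-y_{wS}\le r_wr_{wS}-\varepsilon.\tag{8}$$

**Step 3: The level stays bounded.** Call a word *regular* if, for every $b$, any $n$ consecutive letters include a set of size at least two that contains $b$. Call it *good* if it is regular, has length at most $T$, and all its prefixes, itself included, have level at least $-n$.

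The level can increase only from a climbing word, and then by at most $R^2\sum_ku_k$. So $y_w\le C$ always.

Every step other than a singleton step from a braking word produces a speed of at most $R\max_ku_k$. A regular word extended by one letter has at most $n$ consecutive singletons. So $r\le eR\max_ku_k\le C$ on regular words and their one-letter extensions.

Now draw $T$ letters independently from the law of $S_t$ given $S_t\ne\emptyset$. We show that the resulting word is good with probability at least $1/2$. Since $\pi_1<1$, it is irregular with probability at most $BT(1-c)^n$.

Put $Y_w=y_w-\mu r_w^q$. At every word, $\mathbb E\,r_{wS}^q\le\beta r_w^q+1$. At a climbing word,
$$\mathbb EY_{wS}-Y_w\ge\chi r_w^2-B\varepsilon-\mu\ge\chi/2 .$$
At a braking word with $r_w>R$,
$$\mathbb EY_{wS}-Y_w\ge-r_w^2-\varepsilon+\mu(1-\beta)r_w^q-\mu\ge\chi/2 .$$
Thus, at every regular word with $y_w\le0$, the next increment of $Y$ has mean at least $\chi/2$ and absolute value at most $C$.

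Start at any fixed time, and stop when the word is irregular or its level is positive. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the stopped process $e^{-cY}$ is a supermartingale for a small constant $c$. By the maximal inequality, the stopped process $Y$ ever falls by $n-C$ with probability at most $e^{-c(n-C)}$.

If a regular word reaches a level below $-n$, it does so during a stretch of nonpositive levels that began at a level of at least $-C$. On that stretch $Y$ falls by at least $n-C$. A union bound over starting times bounds the total failure probability by
$$BT(1-c)^n+Te^{-c(n-C)},$$
which is at most $1/2$ for large $C_0$.

**Step 4: Points and gradients.** Give each block an orthonormal basis consisting of $e_\bot$ and two vectors $e_w,f_w$ for every word $w$ of length at most $T$.

The *stamp* of block $b$ is the word at which it last moved. Formally, $\mathrm{last}_b(\varnothing)=\bot$, and $\mathrm{last}_b(wS)$ equals $w$ if $b\in S$ and $\mathrm{last}_b(w)$ otherwise. Define unit directions by $a_\varnothing^b=f_\varnothing$ and
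$$a_{wS}^b=\begin{cases}-a_w^b,&b\notin S,\\a_w^b,&S=\{b\},\\f_{wS},&b\in S,\ |S|\ge2 .\end{cases}$$
With $\alpha=\sqrt{\varepsilon/2}$, define moves and points by
$$d_w^b=r_wa_w^b+\alpha\big(e_w-e_{\mathrm{last}_b(w)}\big),\qquad x_\varnothing^b=\alpha e_\bot,\qquad x_{wS}^b=x_w^b+\mathbf 1[b\in S]\,d_w^b .$$
The component of $x_w^b$ in the span of the $e$'s is exactly $\alpha e_{\mathrm{last}_b(w)}$. The stamp also determines $x_w^b$, which equals $x_o^b+d_o^b$ if the stamp is a word $o$, and $\alpha e_\bot$ if it is $\bot$.

For a good word $v$, take $W$ from Lemma 10 with $\omega=2$ and set
$$\Lambda_v(x)=y_v-\sum_b\langle d_v^b,x^b-x_v^b\rangle,\qquad z_b(x)=1-\frac{\langle e_{\mathrm{last}_b(v)},x^b\rangle}\alpha,$$
$$\phi_v(x)=\Lambda_v(x)+M\Big(\sum_bz_b(x)-W(z(x))\Big),$$
where $M>0$ is chosen in Step 5.

The function $\phi_v$ is concave and $(C+M/\alpha)$-Lipschitz in each block. Near $x_v$ it is a polynomial that is affine in each block, with $\phi_v(x_v)=y_v$ and $\nabla\phi_v(x_v)=-d_v$.

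The value $z_b(x_w)$ is $1$ if $v$ and $w$ have different stamps in block $b$, and $0$ otherwise. So if their stamps differ in exactly $k$ blocks,
$$\phi_v(x_w)=\Lambda_v(x_w)+M(k-1)_+ .\tag{9}$$

**Step 5: Compatibility.** We show that $\phi_v(x_w)\ge y_w$ and $x_v\ne x_w$ for all distinct good words $v,w$.

*Case 1: the stamps differ in at least two blocks.* Then $x_v\ne x_w$. Write $a_v^b=\pm f_o$. By regularity, the direction of block $b$ equals $\pm f_o$ on at most $n$ prefixes of any good word. Hence $|\langle a_v^b,x_w^b-x_v^b\rangle|\le Cn$. Levels lie in $[-n,C]$, so $\Lambda_v(x_w)-y_w\ge-Cn$. By (9), a choice $M=Cn$ suffices.

*Case 2: the stamps agree outside one block $b$.* Then $x_v$ and $x_w$ agree outside block $b$. Define
$$D(v,w)=y_v-y_w-r_v\langle a_v^b,x_w^b-x_v^b\rangle .$$
The $e$-components lower $\Lambda_v(x_w)$ by at most $2\alpha^2=\varepsilon$, so $\Lambda_v(x_w)-y_w\ge D(v,w)-\varepsilon$. It suffices to prove $D(v,w)\ge\varepsilon$ for every such ordered pair. This also gives $x_v\ne x_w$, since otherwise $D(v,w)+D(w,v)=0$.

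We first identify these pairs. Delete all trailing letters $\{b\}$ from $v$. If nothing remains, every stamp outside $b$ is $\bot$, so $w$ also consists only of letters $\{b\}$.

Otherwise the remainder is $oS$ or $o(S\cup\{b\})$, with $S$ nonempty and $b\notin S$. Here $o$ is the longest stamp outside block $b$, and $S$ is the set of blocks other than $b$ that carry it. Thus $w$ has the same $o$ and $S$. Both words lie on the two rays obtained by appending copies of $\{b\}$ to $oS$ and to $o(S\cup\{b\})$.

*Words on the same ray.* Let $v_i=v_0\{b\}^i$ and $r_i=r_{v_i}$. The direction of block $b$ is constant along the ray. For $i<j$, (7) gives
$$D(v_i,v_j)=\sum_{m=i}^{j-1}\big(r_m(r_m-r_i)+\varepsilon\big)\ge\varepsilon,\qquad D(v_j,v_i)=\sum_{m=i}^{j-1}\big(r_m(r_j-r_m)-\varepsilon\big)\ge\varepsilon .$$

*Words on different rays.* Let $v_i=oS\{b\}^i$ and $w_j=o(S\cup\{b\})\{b\}^j$. The first ray has direction $-a_o^b$. The second has direction $f_{w_0}$, which is orthogonal to $a_o^b$. The $f$-component of $x_{w_0}^b-x_{v_0}^b$ is $r_oa_o^b$.

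Along each ray, speeds increase and levels decrease. Using (8) and $D(v_i,v_0),D(w_j,w_0)\ge0$, we obtain
$$D(v_i,w_j)=D(v_i,v_0)+r_{v_i}r_o+y_{v_0}-y_{w_j}\ge r_{v_0}r_o-(y_{w_0}-y_{v_0})\ge\varepsilon,$$
$$D(w_j,v_i)=D(w_j,w_0)+y_{w_0}-y_{v_i}\ge y_{w_0}-y_{v_0}\ge\varepsilon .$$
This completes Case 2.

**Step 6: Rescaling.** Put $\gamma^2=cL\Delta/n^3$ and $\theta_0=h\gamma x_\varnothing$. For each good word $v$, assign the function $\theta\mapsto h\gamma^2\phi_v(\theta/(h\gamma))$ to the point $h\gamma x_v$.

Since $M/\alpha\le Cn^{3/2}$, these functions are $C\gamma n^{3/2}$-Lipschitz in each block. Their values at their own points are at least $-h\gamma^2n\ge-2\gamma^2n/L$. For small $c$, Lemma 9 therefore gives a loss with $\nabla l(h\gamma x_v)=-\gamma d_v$ for every good $v$.

On this loss, (2) sends $h\gamma x_v$ to $h\gamma x_{vS}$ when the nonempty set $S$ survives. By Step 3, with probability at least $1/2$ all iterates up to time $T$ correspond to good words. At each of them,
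$$\|\nabla l\|^2=\gamma^2\|d_v\|^2\ge B\gamma^2\ge\frac{cL\Delta}{\log^3T}.\qquad∎$$

### A.5 Proofs of Theorem 3 and Corollary 8

For Bernoulli masks with $p<1$,
$$\frac{\pi_{j+1}}{\pi_j}=\frac{B-j}{j+1}\cdot\frac p{1-p}.\tag{10}$$
Hence, for $1\le k<B$, both $\bar\pi_k/\pi_k$ and $\bar\pi_k$ increase strictly with $p$. So $\Gamma$ and $\Gamma^+$ increase continuously and strictly from $0$ to $\infty$ on $(0,1)$. Thus $p_\pm$ are unique, and $p_-<p_+$ because $\Gamma<\Gamma^+$.

**Part (a).** If $p<p_-$, apply Theorem 5 with $h=(1-\Gamma^+)/(2\nu L)$.

For $p\le1/B$, (10) gives
$$\frac{\bar\pi_k}{\pi_k}\le\frac{B-k}{B-1}\sum_{i\ge2}\frac1{i!}=\frac{B-k}{B-1}(e-2).$$
It follows that $\nu\le e-1$, and that $\Gamma^+\le\frac B{B-1}(e-2)^2<0.774$ for $B\ge3$. For $B=2$, we have $\Gamma^+=p^2/((1-p)(2-p))\le1/3$. Hence $p_->1/B$. With $h=1/(20L)$ we get $\rho<0.86$, and Theorem 5 gives the constant $500/p$.

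**Part (b).** Use Theorem 7 for $p<1$ and Proposition 6 for $p=1$.

**Part (c).** By Cauchy–Schwarz, $\Gamma\ge(\nu-1)^2$. For $B\ge3$ and $p=2/B$ we have $\nu>2$, so $p_+<2/B$. For $B=2$ this holds because $p_+<1$.

Now let $p=c/B$ with $B\ge2c$. By (10),
$$\frac{\bar\pi_k}{\pi_k}\le\frac{B-k}Be^{2c},\qquad\pi_k\le\frac{(2c)^{k-1}}{k!}.$$
The $k$th terms of $\Gamma$ and $\Gamma^+$ are therefore at most $e^{4c}(2c)^{k-1}/k!$. By dominated convergence, both sums tend to
$$\Gamma_\infty(c)=\frac1{\mathbb P(Z\ge1)}\sum_{k\ge1}\frac{\mathbb P(Z>k)^2}{\mathbb P(Z=k)},\qquad Z\sim\mathrm{Poisson}(c).$$
The same domination and monotonicity arguments show that $\Gamma_\infty$ is continuous and strictly increasing. The bounds above give $\Gamma_\infty(1)<1<\Gamma_\infty(2)$. So $\Gamma_\infty=1$ has a unique root $c_*$, and monotonicity in $p$ gives $Bp_\pm\to c_*$. ∎

**Corollary 8.** The first claim follows from Theorem 7. For the second, take $\pi_k\propto x^k$ on $1\le k\le k_0$, with $0<x<1/2$. Then $\bar\pi_k/\pi_k\le x/(1-x)<1$ on this range, so
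$$\Gamma^+\le\frac B{B-k_0}\Big(\frac x{1-x}\Big)^2<1$$
for all large $B$. As $k_0\to\infty$ we have $\nu\to1/(1-x)$, which tends to $2$ as $x\to1/2$. Choose $x$ and $k_0$ with $\nu>\nu_0$, and apply Theorem 5. ∎
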